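# The Majorization Condition Is Asymptotically Sufficient for Complex Unit-PAR Tight Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—A tight frame in dimension $d$ with squared vector norms $c_1,\dots,c_N$ exists exactly when $\max_n c_n\le\frac1d\sum_n c_n$. This paper asks whether the vectors can also have unit peak-to-average-power ratio (PAR), that is, entries of constant modulus. In all sufficiently large dimensions, and for every $N$, we prove that a complex frame of this kind exists whenever the inequality holds with a relative margin of $d^{-1/300}$. The norms, the tightness and the constant modulus are all exact. The margin cannot be dropped in any odd dimension $d\ge3$. As a consequence, we determine the largest alphabet for deterministic dense coding with unitary encoders, asymptotically as the largest Schmidt coefficient tends to zero.**

**For real frames with $d+1$ vectors, we show that the least achievable PAR, maximized over all admissible norms, tends to $3/2$ as $d\to\infty$. The proof rests on a spectral lower bound for maximum cuts with arbitrary real weights.**

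***Index Terms*—Tight frames, peak-to-average-power ratio, Schur–Horn theorem, Hadamard matrices, maximum cut, code division multiaccess**

## I. Introduction

Tight frames supply optimal signatures for synchronous CDMA, and the powers of the users dictate the norms of the frame vectors [2]. By the Schur–Horn theorem, a real or complex tight frame in dimension $d$ with squared norms $c_1,\dots,c_N$ exists if and only if the *majorization condition*

$$\max_n c_n\le\frac1d\sum_n c_n \tag{1}$$

holds. A transmitter also prefers signatures with a small *peak-to-average-power ratio*,

$$\operatorname{PAR}(x)=d\,\|x\|_\infty^2/\|x\|_2^2 .$$

The ideal value is one. Tropp, Dhillon, Heath and Strohmer [1, Sec. VI] impose both requirements and search for frames by alternating projection. They find a unit-PAR tight frame with unequal norms in $\mathbb C^3$, but they do not study when such a frame exists. For equal norms, rows of a Fourier matrix suffice. How much must (1) be strengthened when the norms are arbitrary?

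### A. Contributions

Over the complex field, a vanishing margin is enough. Theorem 3 shows that, for large $d$, a unit-PAR tight frame exists whenever

$$\max_n c_n\le\bigl(1-d^{-1/300}\bigr)\frac1d\sum_n c_n. \tag{2}$$

There is no other restriction on the norms or on their number. In particular, $N/d$ may tend to one. In that regime the $Nd$ available phases barely outnumber the $d(d-1)$ real equations for tightness. Proposition 2 shows that (1) alone is insufficient in every odd dimension $d\ge3$.

The counterexample has $N=d+1$, a case in which the norms determine the Gram matrix up to phases. Over the reals, the same example forces a PAR of at least $3/2$ in every dimension $d\ge2$. Theorem 5 shows that this is asymptotically the worst case among all admissible lists of $d+1$ norms.

### B. Previous Work

Without a PAR constraint, all frames with given norms and spectrum can be constructed [3]. The real Spectral Tetris construction [4] gives tight frames whose vectors occupy at most two consecutive coordinates, provided that the two largest $c_n$ sum to at most the frame bound. If $h_1,\dots,h_d$ are the columns of a real Hadamard matrix, the unitary map $e_j\mapsto\mathrm i^jh_j/\sqrt d$ gives such vectors unit PAR. This observation loses a factor of two in (1). Theorem 3 removes that factor asymptotically.

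The same phase equations occur in dense coding. The preprint of Mozes, Reznik and Oppenheim [5, Sec. V] states without proof that they are solvable exactly when (1) holds. Proposition 2 contradicts that statement, and Theorem 3 establishes an asymptotic version. We know of no earlier proof of such a version.

For real frames with $N=d$, the problem is that of flat orthogonal matrices, posed by Jaming and Matolcsi [7]. Alexeev, Jasper and Mixon [8] proved that PAR $1+o(1)$ is achievable there. We use their theorem to show that one additional vector changes the worst-case limit from $1$ to $3/2$.

Several ingredients adapt known ideas. Our product rule is a weighted form of Diţă's construction [9]. Two-valued complex Hadamard matrices built from designs are classical; see [10]. The linearization at the Fourier matrix is the one used to compute its defect [11]. Lemma 11 resembles Edwards' bound on maximum cuts [12], and its proof uses the differencing step of Karmarkar and Karp [13].

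### C. Outline

Section II states the results. Section III constructs frames in which all norms but one are equal, and Section IV passes to arbitrary norms. Section V treats real frames. Section VI discusses limitations. Two longer arguments appear in the appendices.

## II. Unit-PAR Tight Frames

### A. The Largest Attainable Dimension

A *list* is a finite sequence $c$ of nonnegative numbers, not all zero. Write $\mathbb T$ for the complex unit circle. Let $\kappa(c)$ be the largest $d$ for which there are vectors $u_n\in\mathbb T^d$ with

$$\sum_n c_nu_nu_n^*=\Bigl(\sum_n c_n\Bigr)I_d. \tag{3}$$

Equivalently, the vectors $\sqrt{c_n/d}\,u_n$ form a unit-PAR tight frame with squared norms $c_n$. The diagonal of (3) is automatically correct. Deleting coordinates preserves (3), so every dimension up to $\kappa(c)$ is attainable. Scaling the list does not change $\kappa$. By (1),

$$\kappa(c)\le D(c):=\frac{\sum_n c_n}{\max_n c_n}.$$

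*Proposition 1:*

1) If $c'$ is obtained by replacing two entries of $c$ with their sum, then $\kappa(c)\ge\kappa(c')$.
2) If $c$ is partitioned into lists $c^{(1)},\dots,c^{(m)}$ with sums $a=(a_1,\dots,a_m)$, then
$$\kappa(c)\ge\kappa(a)\min_j\kappa(c^{(j)}).$$

*Proof:* For the first claim, use the same vector twice. For the second, solve (3) for $a$ with vectors $h_j$, and solve it for all the $c^{(j)}$ in a common dimension with vectors $u_n$. Assign $u_n\otimes h_j$ to entry $n$ of the $j$-th list. The resulting sum is $I\otimes\sum_ja_jh_jh_j^*$, a multiple of the identity. ∎

### B. An Obstruction

*Proposition 2:* Let $d\ge2$, and let $c=(\frac23,\frac23,\frac23,1,\dots,1)$ have $d+1$ entries. This list satisfies (1). If $d$ is odd, no complex tight frame in dimension $d$ with these squared norms has unit PAR. For every $d\ge2$, each real one contains a vector with PAR at least $3/2$.

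*Proof:* The frame matrix $X$ satisfies $XX^*=I_d$. Hence $X^*X=I-vv^*$, where $v$ is a unit vector with $|v_n|^2=1-c_n$. After changing the phases of the columns, we have

$$x_1+x_2+x_3=0,\qquad\langle x_1,x_2\rangle=-\tfrac13 .$$

Suppose that the frame has unit PAR. In each coordinate, three numbers of equal modulus sum to zero. Each entry of $x_2$ is therefore $e^{\pm2\pi\mathrm i/3}$ times the corresponding entry of $x_1$. The inner product is real, so the two signs occur equally often, and $d$ is even.

Now suppose that the frame is real, and let $\mu$ be the largest modulus of an entry of $x_1,x_2,x_3$. Three numbers in $[-\mu,\mu]$ with sum zero have squares summing to at most $2\mu^2$. Thus $2\le2d\mu^2$, and one of these vectors has PAR $\frac32d\mu^2\ge\frac32$. ∎

### C. Main Results

*Theorem 3:* There is an absolute constant $D_0$ such that every list with $D=D(c)\ge D_0$ satisfies

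$$\bigl(1-D^{-1/300}\bigr)D\le\kappa(c)\le D.$$

In particular, if $d\ge D_0$ and (2) holds, there is a unit-PAR tight frame for $\mathbb C^d$ with squared norms $c_n$.

The last assertion follows from the first because (2) gives $(1-d^{-1/300})D\ge d$, and hence also $D\ge d$.

Here is the application to dense coding. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ contain the Schmidt coefficients of a pure state, normalized to sum to one. The largest alphabet for deterministic dense coding with unitary encoders is the maximum number $\mathcal A(\lambda)$ of $N\times N$ unitaries with $\operatorname{Tr}(\Lambda U_i^*U_j)=0$ for $i\ne j$ [5].

*Corollary 4:* If $\lambda_{\max}\le1/D_0$, then

$$\bigl(1-\lambda_{\max}^{1/300}\bigr)\frac N{\lambda_{\max}}\le\mathcal A(\lambda)\le\frac N{\lambda_{\max}}.$$

*Proof:* The upper bound is due to Wu, Cohen, Sun and Griffiths [6]. The rows of a solution of (3) define $\kappa(\lambda)$ diagonal unitaries with the required orthogonality. As in [5], multiplying them on the left by the $N$ cyclic shifts gives $\mathcal A(\lambda)\ge N\kappa(\lambda)$. ∎

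For the real result, define

$$\rho(d)=\sup_c\ \min_X\ \max_n\operatorname{PAR}(x_n).$$

Here $c$ ranges over lists of $d+1$ positive numbers satisfying (1), and $X$ ranges over tight frames for $\mathbb R^d$ with these squared norms.

*Theorem 5:* We have $\rho(d)\ge3/2$ for all $d\ge2$, and $\lim_{d\to\infty}\rho(d)=3/2$.

## III. One Exceptional Norm

We call $k$ a *Hadamard order* if a real Hadamard matrix of order $k$ exists. By Huxley's theorem [14], the interval $[y-y^{3/5},y]$ contains a prime for all large $y$. By Paley's constructions [15], $2(p+1)$ is a Hadamard order for every odd prime $p$. Hence there is a Hadamard order in $[y,y+O(y^{3/5})]$. All implied constants in this paper are absolute.

Write $(1^M,\omega)$ for the list with $M$ ones and one further entry $\omega$.

### A. A Light Vector

*Lemma 6:* Let $l+1\ge2$ be a Hadamard order, and let $0\le\omega\le1$. There are $f_1,\dots,f_l\in\mathbb T^l$ such that

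$$\sum_{n=1}^lf_nf_n^*+\omega\mathbf 1\mathbf 1^*=(l+\omega)I.$$

*Proof:* Normalize a Hadamard matrix so that its first row and column consist of ones, and delete them. In the remaining matrix $A$, each row sums to $-1$, and distinct rows have inner product $-1$. Let $f_n$ have entries $\cos\vartheta+\mathrm iA_{mn}\sin\vartheta$. Every off-diagonal entry of $\sum f_nf_n^*$ equals $(l+1)\cos^2\vartheta-1$. Choose $\cos^2\vartheta=(1-\omega)/(l+1)$. ∎

### B. A Heavy Vector

An exceptional vector may also be longer than the others. We handle this case by combining many copies of Lemma 6.

*Proposition 7:* For all large $x$ and all $\Omega\in[1,2]$, there is an integer $M=(1+O(x^{-1/5}))x$ such that

$$\kappa(1^M,\omega)\ge\bigl(1-O(x^{-1/5})\bigr)\frac x\Omega\qquad\text{for every }\omega\in[0,\Omega].$$

*Proof:* Choose Hadamard orders $k$ and $l+1$ with

$$k=(1+O(x^{-1/5}))\sqrt{x/\Omega},\qquad\Omega k\le l\le(1+O(x^{-1/5}))\Omega k.$$

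If $l+2>2k$, then $\Omega=2-O(x^{-1/5})$. Choose a Hadamard order $l'+1=(1+O(x^{-1/5}))x/2$, apply Lemma 6 with $\omega/2$, and double the resulting identity. This gives $\kappa(1^{2l'},\omega)\ge l'$, as required.

Assume now that $l+2\le2k$. Put

$$v=k-1,\qquad s=\frac{l+2-\omega}k,\qquad\tau=sv+\omega=l+2-s.$$

Then $\Omega\le s\le2$. Apply Lemma 6 at order $k$ with weight $\omega/s$, and at order $l+1$ with weight $2-s$. After deleting coordinates in the second family, we obtain $g_1,\dots,g_v,f_1,\dots,f_l\in\mathbb T^v$ with

$$s\sum_{j=1}^vg_jg_j^*+\omega\mathbf1\mathbf1^*=\tau I, \tag{4}$$

$$\sum_{n=1}^l(g_j\circ f_n)(g_j\circ f_n)^*+(2-s)g_jg_j^*=\tau I\qquad(1\le j\le v). \tag{5}$$

Here $\circ$ is the entrywise product, and (5) comes from conjugation by $\operatorname{diag}(g_j)$.

Let $h_0,\dots,h_v$ be the columns of a real Hadamard matrix of order $k$. Tensor (4) with $h_0h_0^*$, tensor the $j$-th identity in (5) with $h_jh_j^*$, and add. The right side is $\tau kI_{vk}$.

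The left side contains one unimodular vector of weight $\omega$ and $vl$ unimodular vectors of weight one. The remaining terms are

$$g_jg_j^*\otimes\bigl(sh_0h_0^*+(2-s)h_jh_j^*\bigr)=\sum_\pm(g_j\otimes z_j^\pm)(g_j\otimes z_j^\pm)^*,$$

where

$$z_j^\pm=\sqrt{s/2}\,h_0\pm\mathrm i\sqrt{1-s/2}\,h_j\in\mathbb T^k.$$

These contribute $2v$ more unimodular vectors of weight one. Thus $\kappa(1^M,\omega)\ge vk$ for $M=v(l+2)$, and both quantities have the stated sizes. ∎

## IV. Arbitrary Norms

Proposition 7 requires exactly equal weights, which a general list does not provide. We therefore embed its frame in a larger harmonic frame, and we let the phases of the other vectors cancel the error.

### A. Perturbing a Harmonic Frame

Let $p$ be a prime, let $r\in\{1,2\}$, and put

$$G=\mathbb Z_p^r,\qquad Z=\{n\in G:n_1=0\},\qquad\chi_m(n)=e^{2\pi\mathrm i\,m\cdot n/p}.$$

The Fourier coefficients of a function are $\hat f(h)=|G|^{-1}\sum_nf(n)\overline{\chi_h(n)}$. For a function $f$, and for a zero-diagonal matrix $E$ indexed by a subset of $G$, define

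$$\|f\|_W=\sum_h|\hat f(h)|,\qquad\|E\|_W=\sum_{h\ne0}\ \max_{m'-m=h}|E_{mm'}|.$$

An empty maximum is zero.

*Theorem 8:* Let $L\ge2$ be an integer with $2L^2<p$. There is a set $T\subset\mathbb Z_p$ with $|T|\ge(1-6L^{-1}\log p)p$ and the following property.

Let $S\subset T^r$, let $\delta:G\to\mathbb R$, and let $E$ be a Hermitian zero-diagonal matrix indexed by $S$. Suppose that $\|\delta\|_W$ and $\|E\|_W$ are at most $(2L)^{-6}$. Then there are vectors $u_n\in\mathbb T^S$ such that

$$\frac1{|G|}\sum_{n\in G}(1+\delta(n))u_nu_n^*+E \tag{6}$$

is diagonal, and $u_n(m)=\chi_m(n)$ whenever $n\in Z$.

*Proof:* See Appendix I. ∎

Because the vectors indexed by $Z$ do not move, we can replace them with any family that has the same frame operator.

### B. Two Kinds of Lists

*Corollary 9:* Let $p$ and $L$ be as in Theorem 8. Suppose that $c$ has $p$ entries in $[1,1+\varepsilon]$, where $\varepsilon(2+\log p)\le(2L)^{-6}$. Then $\kappa(c)\ge(1-6L^{-1}\log p)p$.

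*Proof:* Arrange the entries in increasing order as $1+\delta(0),\dots,1+\delta(p-1)$. The total variation of $\delta$ around $\mathbb Z_p$ is at most $2\varepsilon$. Summation by parts gives

$$|\hat\delta(h)|\le\frac{2\varepsilon}{p\,|1-e^{2\pi\mathrm ih/p}|}\le\frac\varepsilon{2|h|}\qquad(0<|h|<p/2).$$

Thus $\|\delta\|_W\le\varepsilon(2+\log p)$. Apply Theorem 8 with $r=1$, $S=T$ and $E=0$. ∎

*Proposition 10:* For every sufficiently large prime $p$ and every $\Omega\in[1,2]$, there is an integer $\nu$ with $|\nu-p^2|\le p$ and the following property. Each list $c$ consisting of $\nu$ entries in $[1,1+p^{-2}]$ and one further entry $\omega\in[0,\Omega]$ satisfies

$$\kappa(c)\ge(1-p^{-1/32})\,p^2/\Omega.$$

*Proof:* Take $M$ from Proposition 7 with $x=p$, and set $\nu=p^2-p+M$. Given $\omega$, there are $g_0,\dots,g_M\in\mathbb T^v$ with

$$\omega g_0g_0^*+\sum_{j=1}^Mg_jg_j^*=(M+\omega)I,\qquad v\ge(1-O(p^{-1/5}))\,p/\Omega.$$

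Use Theorem 8 with $r=2$ and $L=\lfloor p^{1/31}\rfloor$. Choose $T'\subset T$ of size $\min\{v,|T|\}$. Delete coordinates of the $g_j$ if necessary, and index the remaining coordinates by $T'$.

Put $S=T\times T'$, and define $y_j\in\mathbb T^S$ by $y_j(m)=g_j(m_2)$. For the fixed vectors $u_n=(\chi_m(n))_{m\in S}$ with $n\in Z$, we have

$$\omega y_0y_0^*+\sum_{j=1}^My_jy_j^*=\frac{M+\omega}p\sum_{n\in Z}u_nu_n^*. \tag{7}$$

Indeed, the $(m,m')$ entry on each side is $M+\omega$ if $m_2=m_2'$, and zero otherwise.

Call $M$ of the $\nu$ given entries $w_1,\dots,w_M$. Write the other $p^2-p$ entries as $1+\delta(n)$, with $n\in G\setminus Z$. On $Z$, set $1+\delta=(M+\omega)/p$. Let $E$ be the off-diagonal part of $p^{-2}\sum_j(w_j-1)y_jy_j^*$.

The indicator of $Z$ has $W$-norm one, and Parseval's identity gives $\|f\|_W\le p\max|f|$. Therefore

$$\|\delta\|_W\le\Bigl|\frac{M+\omega}p-1\Bigr|+\frac1p=O(p^{-1/5}),\qquad\|E\|_W\le\frac M{p^2}.$$

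Since $6/31<1/5$, Theorem 8 applies for large $p$. Substituting (7) in (6) shows that

$$\omega y_0y_0^*+\sum_{j=1}^Mw_jy_jy_j^*+\sum_{n\notin Z}(1+\delta(n))u_nu_n^*$$

is diagonal. Hence $\kappa(c)\ge|S|\ge(1-O(p^{-1/31}\log p))\,p^2/\Omega$. ∎

### C. Proof of Theorem 3

Normalize so that $\max c_n=1$ and $\sum c_n=D$. Repeatedly merge two entries that are at most $1/2$. By Proposition 1, we may assume that at most one entry lies outside $(1/2,1]$.

Put $K=\lfloor D^{1/4}\rfloor$, and divide $(1/2,1]$ into $2K$ intervals of the form $(b,b+1/(4K)]$. For each interval, choose a prime $p$ with

$$(1-O(K^{-1/5}))\,K/b\le p^2\le K/b.$$

Let $\nu\le3K$ be the integer that Proposition 10 associates with $p$ and $\Omega=1/b$. Divide the entries in this interval into blocks of size $\nu$, leaving fewer than $\nu$ unused.

Since $p^2\le2K$, the entries of a block, divided by $b$, lie in $[1,1+p^{-2}]$. Every entry of the whole list, divided by $b$, is at most $\Omega$. Thus each block, with or without one arbitrary additional entry of $c$, satisfies

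$$\text{sum}=(1+O(K^{-1/5}))K,\qquad\kappa\ge(1-O(K^{-1/64}))K. \tag{8}$$

Only $O(K^2)$ entries are unused, so the number of blocks is $m_0=(1+o(1))D^{3/4}$. Break up at most $m_0^{3/5}$ blocks so that the number $m$ of surviving blocks is prime. The number of unused entries is now

$$O(K^2+Km_0^{3/5})=O(D^{7/10}),$$

which is less than $m$ for large $D$. Give each unused entry to a different surviving block. We obtain a partition of $c$ into $m$ blocks satisfying (8).

Let $a$ be the list of block sums. Its entries agree up to a factor $1+O(D^{-1/20})$. Corollary 9, with $L=\lfloor D^{1/150}\rfloor$, gives

$$\kappa(a)\ge(1-O(D^{-1/150}\log D))\,m.$$

The block sums total $D$, so $mK=(1+O(D^{-1/20}))D$. Proposition 1 and (8) now yield

$$\kappa(c)\ge(1-O(D^{-1/256}))\,D.$$

This proves the theorem. ∎

## V. Real Frames with $d+1$ Vectors

We first construct a random vector with the covariance and the peak bound required of a row of the frame matrix. The main step shows that, after one frame vector is removed, the correlations among the others are those of random signs.

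### A. An Inequality for Signs

*Lemma 11:* For every real symmetric $k\times k$ matrix $A$ with zero diagonal, there is $\epsilon\in\{\pm1\}^k$ such that

$$\epsilon^TA\epsilon\le-\lambda_{\max}(A).$$

Equivalently, a graph with arbitrary real edge weights has a cut whose weight is at least half the total plus $\lambda_{\max}(A)/4$. Complete graphs of odd order give equality.

*Proof:* We use induction on $k$. Since $A$ has trace zero, $\lambda=\lambda_{\max}(A)$ is nonnegative, and it vanishes only if $A=0$. That case, which includes $k=1$, is trivial.

Otherwise, let $w$ be a unit eigenvector for $\lambda$. Conjugating by a signed permutation, we may assume that $w_1\ge w_n\ge0$ for all $n$. Since $A_{11}=0$, we have $w_1<1$. The first eigenvalue equation reads

$$\sum_{n\ge2}A_{1n}w_n=\lambda w_1=\sum_{n\ge2}\frac{\lambda w_1w_n}{1-w_1^2}\,w_n.$$

Hence some index, which we call $2$, satisfies

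$$a:=A_{12}\ge\frac{\lambda w_1w_2}{1-w_1^2}>0. \tag{9}$$

Define a symmetric zero-diagonal matrix $A'$ on $\{1,3,\dots,k\}$ by setting $A'_{1n}=A_{1n}-A_{2n}$ and $A'_{mn}=A_{mn}$ for $m,n\ge3$. If $y_2=-y_1$, and $y'$ denotes $y$ without its second entry, then

$$y^TAy=y'^TA'y'-2ay_1^2. \tag{10}$$

Apply this to $y=w-w_2e_1-w_1e_2$. Here $y_1=w_1-w_2$ and $\|y'\|^2=1-2w_1w_2$. Because $w$ is in the kernel of $A-\lambda I$,

$$y^T(A-\lambda I)y=2aw_1w_2-\lambda(w_1^2+w_2^2).$$

Combining these identities gives

$$y'^TA'y'-(\lambda-2a)\|y'\|^2=2a(1-w_1w_2+y_1^2)-2\lambda w_1w_2.$$

The right side is nonnegative by (9), since $w_1w_2\le w_1^2$. If $y'\ne0$, it follows that $\lambda_{\max}(A')\ge\lambda-2a$. If $y'=0$, then $w_1=w_2=1/\sqrt2$, so $a\ge\lambda$ and the same conclusion holds.

By induction, there are signs with $\epsilon'^TA'\epsilon'\le-\lambda+2a$. Set $\epsilon_2=-\epsilon_1$ and use (10). ∎

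### B. Three Lines in the Plane

Call a real random vector $\xi$ *isotropic* if $\mathbb E\,\xi\xi^T=I$.

*Lemma 12:* Given at most three lines through the origin of $\mathbb R^2$, there is an isotropic random vector $\zeta$, taking three values, such that $\langle\zeta,z\rangle^2\le3/2$ for every unit vector $z$ on these lines.

*Proof:* Add lines if necessary so that there are exactly three. They divide a half-turn into positive angles $\alpha_1,\alpha_2,\alpha_3$. Let $b_i$ be a unit vector bisecting the $i$-th angle, and let $\beta_i$ be its argument.

The numbers $e^{2\mathrm i\beta_i}$ are the successive side directions of a triangle with angles $\alpha_i$. The law of sines gives $\sum_i\sin\alpha_i\,e^{2\mathrm i\beta_i}=0$. Consequently,

$$\sum_i\mu_ib_ib_i^T=I,\qquad\text{where }\mu_i=\frac{2\sin\alpha_i}{\sum_j\sin\alpha_j}.$$

The triangle identities $\sum\sin2\alpha_i=4\prod\sin\alpha_i$ and $\sum\sin\alpha_i=4\prod\cos(\alpha_i/2)$ give

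$$\sigma:=\sum_i\mu_i\cos^2(\alpha_i/2)=1+4\prod_i\sin(\alpha_i/2)\le\frac32.$$

The last step follows from the concavity of $\log\sin$. It is Euler's inequality between the inradius and the circumradius.

Let $\zeta=\sqrt\sigma\,b_i/\cos(\alpha_i/2)$ with probability $\mu_i\cos^2(\alpha_i/2)/\sigma$. This vector is isotropic. Each line makes an angle of at least $\alpha_i/2$ with $b_i$, so $\langle\zeta,z\rangle^2\le\sigma$. ∎

### C. A Random Row

*Proposition 13:* Let $z_0,\dots,z_k\in\mathbb R^k$ be nonzero vectors with $\sum z_nz_n^T=I$. There is an isotropic random vector $\xi$, taking finitely many values, such that

$$\langle\xi,z_n\rangle^2\le\tfrac32\|z_n\|^2\qquad(0\le n\le k).$$

*Proof:* The Gram matrix is $I-vv^T$ for a unit vector $v$. Relabel so that $|v_0|$ is maximal. Put $u_n=z_n/\|z_n\|$ and $w_n=v_n/\sqrt{1-v_n^2}$. Then $u_1,\dots,u_k$ form a basis, and

$$\langle u_m,u_n\rangle=-w_mw_n\quad(m\ne n),\qquad\sum_{n=1}^kw_n^2\le\frac{\sum_{n\ge1}v_n^2}{1-v_0^2}=1.$$

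The Gram matrix of this basis lies in the convex hull of the matrices $\epsilon\epsilon^T$ with $\epsilon\in\{\pm1\}^k$. To see this, suppose otherwise. All these matrices have unit diagonal, so separation gives a symmetric zero-diagonal $A$ with

$$\epsilon^TA\epsilon>-w^TAw\ge-\lambda_{\max}(A)\qquad\text{for every }\epsilon,$$

where $w=(w_1,\dots,w_k)$. This contradicts Lemma 11.

Choose random signs with these correlations, and define $\eta$ by $\langle\eta,u_n\rangle=\epsilon_n$ for $1\le n\le k$. Then $\eta$ is isotropic. In particular,

$$\mathbb E\,\langle\eta,u_0\rangle^2=1. \tag{11}$$

The probability laws on the support of $\eta$ that satisfy (11) form a polytope whose vertices have at most two atoms. The law of $\eta$ is a mixture of these vertices.

Consider one vertex, with values $\eta',\eta''$ and probabilities $t,1-t$. Set

$$B=\bigl[\sqrt t\,\eta'\quad\sqrt{1-t}\,\eta''\bigr].$$

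For $n\ge1$, we have $B^Tu_n=(\pm\sqrt t,\pm\sqrt{1-t})$. These unit vectors lie on at most two lines. By (11), $B^Tu_0$ is also a unit vector, and it contributes at most one more line.

Take $\zeta$ from Lemma 12 for these lines. Then $\langle B\zeta,u_n\rangle^2\le3/2$ for all $n$. The second-moment matrix of $B\zeta$ is $BB^T$, the same as that of the two-atom law. Making this replacement throughout the mixture produces $\xi$. ∎

Proposition 2 gives the lower bound in Theorem 5. Appendix II derives the matching upper bound from Proposition 13.

## VI. Discussion

### A. Limitations

Theorem 3 shows that the two constraint sets in [1, Sec. VI] intersect under (2) in large complex dimensions, even at unit PAR. It does not show that alternating projection finds a common point. We have neither optimized the exponent $1/300$ nor estimated $D_0$.

Theorem 5 concerns $d+1$ vectors. By repeating directions, its upper bound extends to any positive list that can be partitioned into $d+1$ nonempty groups whose sums satisfy (1). We have not proved it for all lists.

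### B. Related Problems

We conjecture that $3/2$ remains the limiting real constant when $N$ is unrestricted. In the complex case, our counterexample shows only that $\lfloor D(c)\rfloor-\kappa(c)$ can be positive. We do not know whether this difference is bounded, or in which even dimensions $d\ge4$ condition (1) suffices without a margin.

## Appendix I. Perturbation of Harmonic Frames

This appendix proves Theorem 8.

### A. Choosing the Rows

We choose $T$ with two properties.

1) It contains no $L$-term arithmetic progression with nonzero difference.
2) For every $t\in T$, there is $j(t)\in\{1,\dots,L^2\}$ such that neither $t+j(t)$ nor $t-j(t)$ lies in $T$.

Put $\eta=3L^{-1}\log p$. If $\eta\ge1/2$, the empty set suffices. Otherwise, delete each element of $\mathbb Z_p$ independently with probability $\eta$.

The first property fails with probability at most $p^2e^{-\eta L}=1/p$. For fixed $t$, the pairs $\{t\pm j\}$ are disjoint because $2L^2<p$. The second property therefore fails with probability at most $pe^{-\eta^2L^2}\le1/p$. More than $2\eta p$ elements are deleted with probability at most $1/2$. Since $p>8$, a suitable $T$ exists.

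### B. The Linear Equation

For a finite family $f=(f_\iota)$ of functions on $G$, extend the norm by

$$\|f\|_W=\sum_h\max_\iota|\hat f_\iota(h)|.$$

The convolution formula shows that this norm is submultiplicative under termwise products.

Let $Y$ be a Hermitian zero-diagonal matrix indexed by $S$. We construct real functions $\theta_m$, $m\in S$, that depend real-linearly on $Y$, vanish on $Z$, and satisfy

$$\mathrm i\hat\theta_m(h)-\mathrm i\hat\theta_{m+h}(h)=Y_{m,m+h}\qquad(m,m+h\in S,\ h\ne0), \tag{12}$$

$$\|\theta\|_W\le L^3\|Y\|_W. \tag{13}$$

Fix $m\in S$ and $h\ne0$. Let $[j_-,j_+]$ be the maximal integer interval containing zero on which $m+jh\in S$. It has fewer than $L$ elements, by the first property of $T$ applied to a nonzero coordinate of $h$. Define

$$a_m(h)=\frac12\sum_{j=0}^{j_+-1}Y_{m+jh,\,m+(j+1)h}-\frac12\sum_{j=j_-}^{-1}Y_{m+jh,\,m+(j+1)h}.$$

If $m+h\in S$, then $a_m(h)-a_{m+h}(h)=Y_{m,m+h}$. Since $Y$ is Hermitian, $a_m(-h)=-\overline{a_m(h)}$. Thus the functions

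$$\phi_m=-\mathrm i\sum_{h\ne0}a_m(h)\chi_h$$

are real, satisfy (12), and obey $\|\phi\|_W\le\frac L2\|Y\|_W$.

Let $Pn$ denote $n$ with its first coordinate replaced by zero, and put

$$\theta_m(n)=\phi_m(n)-\phi_m(Pn)\cos\bigl(2\pi j(m_1)n_1/p\bigr).$$

This function vanishes on $Z$. The subtracted term has only frequencies $h$ with $h_1=\pm j(m_1)$. For such $h$, neither $m+h$ nor $m-h$ lies in $S$, so (12) is unaffected.

The family of cosines has $W$-norm at most $L^2$, and $\|\phi\circ P\|_W\le\|\phi\|_W$. Hence $\|\theta\|_W\le\frac L2(1+L^2)\|Y\|_W$, which proves (13).

### C. The Fixed Point

Set $u_n(m)=\chi_m(n)e^{\mathrm i\theta_m(n)}$, and let $\Phi(Y)$ be the off-diagonal part of (6). Write $\psi_{mm'}=\theta_m-\theta_{m'}$. By (12), for $m\ne m'$,

$$\Phi(Y)_{mm'}=Y_{mm'}+E_{mm'}+\hat g_{mm'}(m'-m),$$

where

$$g=(e^{\mathrm i\psi}-1-\mathrm i\psi)+\delta e^{\mathrm i\psi}.$$

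Put $R=1/(8L^6)$, and suppose that $\|Y\|_W\le R$. Then $\|\psi\|_W\le2L^3R\le1$. Expanding the exponentials in power series gives

$$\|Y-\Phi(Y)\|_W\le\|E\|_W+\|\psi\|_W^2+3\|\delta\|_W\le\frac R8+\frac R2+\frac{3R}8=R.$$

The continuous map $Y\mapsto Y-\Phi(Y)$ therefore preserves a closed ball in the real space of Hermitian zero-diagonal matrices. Brouwer's theorem supplies a fixed point, at which $\Phi(Y)=0$. ∎

## Appendix II. Assembling the Real Frame

This appendix completes the proof of Theorem 5. Normalize so that $\sum c_n=d$, and put $q_n=1-c_n$. These numbers lie in $[0,1)$ and sum to one. Order them decreasingly, and define

$$Q_k=\sum_{n>k}q_n,\qquad\tau=(\log d)^{-2},\qquad K=\lceil(\log d)^4\rceil.$$

All estimates are uniform in $c$. The notation $\tilde O$ hides fixed powers of $\log d$.

In Subsections A and B, we assume that

$$q_{k+1}\le\tau Q_k\qquad\text{for some }1\le k\le K. \tag{14}$$

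Write $Q=Q_k<1$. There is then a unit vector $a=(a_n)_{n>k}$ with $q_n=Qa_n^2$ and $a_n^2\le\tau$. If $Q=0$, we take $a$ constant.

### A. The First $k$ Vectors

Take the rows of a $k\times(k+1)$ matrix to be an orthonormal basis for the orthogonal complement of $(\sqrt{q_1},\dots,\sqrt{q_k},\sqrt Q)$. Its columns $z_1,\dots,z_{k+1}$ have squared norms $c_1,\dots,c_k,1-Q$ and frame operator $I_k$. After a rotation, $z_{k+1}=\sqrt{1-Q}\,f$, where $f$ is the last coordinate vector of $\mathbb R^k$.

Take $\xi$ from Proposition 13. Summing its bounds gives $\|\xi\|^2\le3k/2$. Let the rows of $\Xi$ be $d$ independent copies of $\xi$, and put $\Sigma=\Xi^T\Xi/d$. Then

$$\mathbb E\|\Sigma-I\|_F^2\le\frac{9k^2}{4d}.$$

Fix an outcome satisfying this bound, and set $W=d^{-1/2}\Xi\Sigma^{-1/2}$. The columns of $W$ are orthonormal. Each row of $\sqrt d\,W$ is within Euclidean distance $\tilde O(d^{-1/2})$ of the corresponding row of $\Xi$. Hence the rows of $W$ have norm $\tilde O(d^{-1/2})$, and

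$$d\,\|Wz_n\|_\infty^2\le\bigl(\tfrac32+o(1)\bigr)\|z_n\|^2\qquad(n\le k+1).$$

Put $x_n=Wz_n$ for $n\le k$. These vectors have the required norms and PAR at most $3/2+o(1)$. With $w=Wf$, we also have $\|w\|_\infty=O(d^{-1/2})$ and

$$\sum_{n\le k}x_nx_n^T=WW^T-(1-Q)ww^T. \tag{15}$$

### B. The Remaining Vectors

By [8, Theorem 2], there is a real orthogonal $d\times d$ matrix $H$ whose entries have modulus at most $(1+o(1))d^{-1/2}$. Index its columns by $2,\dots,d+1$. Extend $a$ by zeros to this index set, and put

$$V=[e_2\ \cdots\ e_k\ \ a].$$

Then $V^TV=I_k$ and $Vf=a$.

Multiply the columns of $H$ by random signs. By Hoeffding's inequality and a union bound, some choice makes every entry of $HV$ of size $O(\sqrt{\log d/d})$. Next multiply the rows by random signs, which preserves that estimate. By the same argument, some choice makes every entry of $W^TH$ and $W^THV$ of size $\tilde O(d^{-1/2})$.

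We correct $H$ by a block Householder transformation, in the spirit of [8, Lemma 3] and [16]. Define

$$B=HV-W,\qquad C=I-W^THV,\qquad U=(I-BC^{-1}B^T)H.$$

The matrix $C$ is invertible because $\|C-I\|=\tilde O(d^{-1/2})$. The identity $B^TB=C+C^T$ shows that $U$ is orthogonal, and $B^THV=C$ shows that $UV=W$.

For $n>k$, we have, in Euclidean norm,

$$C^{-1}B^THe_n=C^{-1}(a_nf-W^THe_n)=a_nf+\tilde O(d^{-1/2}).$$

The rows of $B$ have norm $\tilde O(d^{-1/2})$, and $\|Bf\|_\infty=O(\sqrt{\log d/d})$. Therefore

$$\|Ue_n-He_n\|_\infty=O\bigl(\sqrt{\tau\log d/d}\bigr)+\tilde O(d^{-1})=o(d^{-1/2}). \tag{16}$$

Let $\gamma=1-\sqrt{1-Q}$, so that $2\gamma-\gamma^2=Q$. Define

$$x_n=U(e_n-\gamma a_na)=Ue_n-\gamma a_nw\qquad(n>k).$$

Then $\|x_n\|^2=1-Qa_n^2=c_n\ge1-\tau$. By (16) and the bound on $w$, these vectors have PAR $1+o(1)$.

Finally, $\sum_{n>k}e_ne_n^T=I-VV^T+aa^T$, so

$$\sum_{n>k}x_nx_n^T=I-WW^T+(1-Q)ww^T.$$

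Together with (15), this proves tightness.

### C. Rapidly Decaying Tails

Suppose that (14) fails. Then $Q_{k+1}<(1-\tau)Q_k$ for all $k\le K$. Since $Q_1=c_1=\min c_n$, for large $d$ we obtain

$$Q_K\le(1-\tau)^{K-1}c_1\le d^{-2}c_1.$$

Replace the entries $q_n$ with $n>K$ by their average. The new sequence $q'$ satisfies (14) with $k=K$. The preceding construction gives a tight frame $X'$ with PAR at most $3/2+o(1)$ and Gram matrix $I-v'v'^T$, where $(v_n')^2=q_n'$.

Choose $v$ with $v_n^2=q_n$ and $v_nv_n'\ge0$. Then $\|v-v'\|^2\le2Q_K$. Let $R$ be the plane rotation taking $v$ to $v'$, so that $\|R-I\|=\|v-v'\|$. The matrix $X=X'R$ has orthonormal rows and Gram matrix $I-vv^T$. It is therefore a tight frame with the prescribed norms.

Each entry of $X$ differs from the corresponding entry of $X'$ by at most $\sqrt{2c_1}/d$. Also, $1-q_n'\le(1+d^{-2})c_n$. Hence every column of $X$ has PAR at most $3/2+o(1)$. ∎
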